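# Optimal Regret Exponents for Multi-Source Sensor Scheduling with Max-Fusion of Random-Walk Gains

Claude

*Autonomous unpublished manuscript*

**Abstract.** In cooperative perception (CP), a vehicle can use past perception gains to decide which cooperative vehicle (CoV) to ask for sensor data. Suppose the gains are independent reflected Gaussian random walks with step size $\sigma$. With one source per slot, the optimal average regret is $\sigma^2$ up to logarithmic factors. We determine how far this rate can be improved by scheduling up to $m\ge2$ sources. We assume a fixed set of $K>m$ candidates, noiseless feedback, and redundant views, so that a set of CoVs earns the largest gain among its members. As $\sigma\to0$, the optimal long-run regret is $\Theta(\sigma^{m+1})$ if the gain of each scheduled source is observed. If only the fused gain is observed, two sources still incur $\Omega(\sigma^2)$, three sources achieve $\tilde O(\sigma^3)$, and no $m<K$ beats $\Omega(\sigma^3)$. If the winning source is also identified, two sources already achieve $\tilde O(\sigma^3)$, and the $\Omega(\sigma^3)$ bound persists. This gives the optimal exponent for every $2\le m<K$ under all three kinds of feedback.

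**Index Terms.** Cooperative perception, sensor scheduling, restless multi-armed bandit, regret lower bound.

## I. Introduction

An automated vehicle can see into its blind zones by borrowing the sensors of its neighbors. Bandwidth permits only a few such requests per frame, and the usefulness of each neighbor drifts as traffic moves. The vehicle must therefore keep checking alternatives while it relies on the neighbor that currently looks best.

Jia, Mao, Sun, Zhou and Niu [1] model this task as a restless bandit whose gains are reflected Gaussian random walks. Their mobility-aware sensor scheduling (MASS) algorithm requests one CoV per slot and has average regret $O(\sigma^2\log^3(1/\sigma))$ for two candidates. The $\Omega(\sigma^2)$ bound of Slivkins and Upfal [2] leaves no room for a better exponent with one source. The extension to several sources, whose joint reward is nonlinear, is left open in [1].

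We study that extension for redundant views, where the joint reward is the maximum of the scheduled gains. Here a second source appears to make exploration free, because one link can hold the best CoV while the other inspects the rest. The difficulty is that the maximum hides information. When two CoVs are scheduled together, the fused gain does not show which of them can safely be released. Even the identity of the winner does not show how far behind the losers are.

Table I gives the resulting rates. A tilde hides powers of $\log(1/\sigma)$, and none of our lower bounds loses such a factor.

**Table I. Optimal long-run regret under max-fusion, for fixed $K>m$ and $\sigma\to0$**

| Feedback | $m=2$ | $m\ge3$ |
|---|---|---|
| Fused gain only | $\tilde\Theta(\sigma^2)$ | $\tilde\Theta(\sigma^3)$ |
| Fused gain and winner | $\tilde\Theta(\sigma^3)$ | $\tilde\Theta(\sigma^3)$ |
| Each scheduled gain | $\Theta(\sigma^3)$ | $\Theta(\sigma^{m+1})$ |

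Within this model, the paper makes three contributions.

1. We prove that a second source cannot improve the exponent of MASS when only the fused gain is observed. We also prove that no number of sources below $K$ can beat $\sigma^3$, even when the winner is identified.
2. We attain both limits up to logarithmic factors. In particular, two sources with an identified winner reach $\tilde O(\sigma^3)$ by exploring just after unusually large increases of the fused gain.
3. We show that when each scheduled gain is observed, every additional source improves the optimal regret by exactly one power of $\sigma$.

Section II reviews earlier work and Section III sets up the problem. Section IV describes the algorithms, Section V states the bounds, and Section VI concludes. Proofs are in the appendices.

## II. Related Work

### A. Scheduling under Drifting Gains

**One source.** Slivkins and Upfal [2] introduced Brownian restless bandits. When the played arm reveals its state and the number of arms is fixed, they obtain the rate $\tilde\Theta(\sigma^2)$. MASS [1] gives a simpler index rule and allows candidates to arrive and depart. Chen, Golrezaei and Bouneffouf [4] treat autoregressive rewards, again with one arm per slot.

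**Several sources.** C-MASS [3] schedules sets of CoVs and replays detections to find each source's contribution. Its guarantee is an approximation ratio for the one-shot selection problem. Our bounds quantify, for redundant views, what such per-source information is worth over time.

### B. Bandits with Maximum Rewards

Our three kinds of feedback follow the Best-of-$K$ model of Simchowitz, Jamieson and Recht [5] and the value-index model of Wang, Chen and Vojnović [6]. Bhaskara et al. [7] show that receiving the best of several probes can greatly reduce regret, and Guan [8] studies the role of feedback in that setting. Cesa-Bianchi and Papini [9] consider adversarial rewards with winner feedback. The target in these works is a fixed arm or set, whereas ours is the best CoV in every slot.

Several of our tools are classical. Theorem 1 extends the near-tie argument of [2], and our regular intervals correspond to its well-behaved ones. We also use path exchange at a meeting time [11], the argument behind Tanaka's formula [13], first-in-first-out replacement from paging [10], and the exit exponent of a planar wedge [12].

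## III. System Model and Problem Formulation

### A. System Overview

An ego vehicle has a fixed set of $K\ge3$ candidate CoVs. Let $W_1,\dots,W_K$ be independent two-sided Brownian motions with variance $\sigma^2$ per slot. Each $W_i(0)$ is uniform on $[0,2]$ and independent of the increments. The gain of CoV $i$ is

$$G_i(t)=\operatorname{dist}(W_i(t),2\mathbb Z)\in[0,1].$$

At integer times, this is the stationary reflected walk of [1].

In slot $t$, the ego vehicle schedules a nonempty set $S_t$ of at most $m$ CoVs, where $2\le m<K$. It earns the *fused gain*

$$Y_t=\max_{i\in S_t}G_i(t).$$

This describes object-level fusion when the sets of objects revealed by different CoVs are nested. The CoV attaining $Y_t$ is the *winner*, which is almost surely unique. Scheduling does not affect the gains.

### B. Feedback

**Fused:** only $Y_t$ is observed.

**Attributed:** $Y_t$ and the winner are observed.

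**Individual:** $G_i(t)$ is observed for each $i\in S_t$.

### C. Problem Formulation

An algorithm knows $\sigma$ and chooses $S_t$ from earlier feedback and an independent random seed. With $G^*(t)=\max_iG_i(t)$ and $r_t=G^*(t)-Y_t$, the objective is to minimize

$$\bar R=\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\mathbb E\,r_t .$$

## IV. Multi-Source Scheduling Algorithms

We write $L=\log(1/\sigma)$ and $h=40\sigma\sqrt L$.

### A. Individual Feedback

Let $b(n)=\sigma n^{2/3}$. Each CoV $j$ has a recorded *deficit* $\Delta_j$, initially zero. Its *period* $P_j$ is the largest number $K2^k$, $k\ge0$, with $b(K2^k)\le\Delta_j$. If there is none, $P_j=K$. CoV $j$ is *due* in slot $t$ if $t\equiv j\pmod{P_j}$, so at most one CoV is due per slot.

> **Algorithm 1.** In each slot $t$:
> 1. Select the previous winner and the due CoV, if they exist.
> 2. Fill $S_t$ to size $m$ with the remaining CoVs of smallest deficit.
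> 3. Set $\Delta_j=Y_t-G_j(t)$ for each $j\in S_t$.

### B. Fused Feedback

The other two algorithms keep a set $I$ of *incumbents*, initially arbitrary. All other CoVs are *outsiders*. To *promote* an outsider is to put it in place of the longest-serving incumbent. Both algorithms work in rounds of a fixed length $\kappa$, and we put $H=h\sqrt\kappa$.

> **Algorithm 2.** Let $|I|=\min(m-1,2)$ and $\kappa=K-|I|+1$. In each round:
> 1. Schedule $I$ and observe $Y^0$.
> 2. For each outsider $j$, schedule $I\cup\{j\}$ and observe $Y^j$.
> 3. If the largest $Y^j$ exceeds $Y^0+H$, promote that outsider.

### C. Attributed Feedback with Two Sources

Now $|I|=2$, so inspecting an outsider means releasing the losing incumbent. Let $k=\lceil L\rceil$, $\kappa=k+K-1$ and $U=\lfloor\sigma^{-2}/\kappa\rfloor$. Rounds are grouped into epochs and numbered $u=1,2,\dots$ within each epoch.

The first $k+1$ slots of a round are *duels*, in which $I$ is scheduled. A *lead change* is a duel whose winner differs from that of the preceding duel in the epoch. The *age* of round $u$ is $a_u=u-v$, where $v<u$ is the last round with a lead change, or $v=0$ if there is none.

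> **Algorithm 3.** In round $u$ of an epoch:
> 1. Play the duels. Let $Y_{\rm first}$ and $Y_{\rm last}$ be their first and last fused gains.
> 2. With $y_u=\sqrt{\tfrac12\log(u/a_u)}$, check whether (i) $Y_{\rm last}-Y_{\rm first}\ge y_u\sigma\sqrt k$, (ii) $Y_{\rm first}\ge1-H$, or (iii) $u=U$.
> 3. If any condition holds, *sweep*: in each of the remaining $K-2$ slots, schedule the previous winner with the next outsider. Otherwise schedule $I$ in these slots.
> 4. If the final winner is an outsider, promote it. Start a new epoch after a promotion or when $u=U$.

Condition (i) is the main idea. After the fused gain has surged, the released incumbent can overtake the winner only through a comparable surge of its own. A trigger of probability about $p$ therefore carries a risk of only about $p^2$.

**Overhead.** Each algorithm stores $O(K)$ numbers and sends no messages other than its sensor requests.

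## V. Performance Analysis

### A. Conventions and Basic Estimates

Throughout, $K$ is fixed and $\sigma$ is sufficiently small in terms of $K$. Positive constants $c,C$ depend only on $K$ and may change between occurrences. We write $x\lesssim y$ for $x\le CL^Cy$. The filtration $\mathcal F_t$ contains the seed and all paths up to time $t$.

At a fixed time, the gains are independent, uniform, and independent of all increments of the $W_i$. The transition density of a gain over time $n$ is symmetric and dominates the unreflected Gaussian density on $[0,1]$. It is at most $C/(\sigma\sqrt n)$ when $\sigma^2n\le2$.

An interval is *regular* if $|W_i(s)-W_i(s')|\le h\sqrt{\max(|s-s'|,1)}$ for all $i$ and all $s,s'$ in it. We identify the round of slots $t+1,\dots,t+\kappa$ with $[t,t+\kappa]$. Each gain moves by at most $H$ in a regular round.

**Lemma 1.** *Conditionally on $\mathcal F_t$, the following hold.*

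*a) The interval $[t,t+\sigma^{-3}]$ is irregular with probability at most $\sigma^{40}$.*

*b) Let $n>0$ and $\delta=3\sigma\sqrt n\le1/20$. If $G_j(t)\ge G^*(t)-\delta$, then with probability at least $c$, $G_j$ exceeds every other gain by at least $\delta$ throughout $[t+n,t+3n]$. The same holds within any subset of the CoVs.*

*Proof.* See Appendix A.

We often use part b) to count rounds. Suppose the indicator $X_u$ is determined at the start of round $u$, and an event $E_u$ has conditional probability at least $c$ whenever $X_u=1$. Then

$$\mathbb E\sum_uX_u\le C\,\mathbb E\sum_uX_u\mathbf 1\{E_u\}.\tag{1}$$

### B. Lower Bounds

**Theorem 1 (Any feedback).** *The following hold even if all gains are revealed after each slot.*

*a) Every algorithm has $\bar R\ge c\sigma^{m+1}$.*

*b) Suppose instead that exactly $m$ CoVs are scheduled. Let their reward be a symmetric function that grows by at least $\gamma\varepsilon$ whenever one gain grows by $\varepsilon$, where $\gamma>0$. Then the average regret against the best $m$-set in each slot is at least $c\gamma\sigma^2$.*

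*Proof.* See Appendix B.

Part b) explains our focus on redundant views. If every source has a marginal value bounded away from zero, the exponent 2 cannot be improved.

**Theorem 2 (Attributed feedback).** *With attributed or fused feedback and any $m<K$, every algorithm has $\bar R\ge c\sigma^3$.*

*Proof.* See Appendix C.

**Theorem 3 (Fused feedback).** *With fused feedback, $m=2$ and $K\ge3$, every algorithm has $\bar R\ge c\sigma^2$.*

*Proof.* See Appendix D.

*Remark.* Once two jointly scheduled gains meet, either is equally likely to be ahead afterwards. Releasing one then costs half their gap on average. The proof shows that these costs telescope, so the choice of release times cannot reduce their total.

### C. Matching Upper Bounds

**Theorem 4 (Individual feedback).** *For $2\le m<K$, Algorithm 1 has $\bar R\le C\sigma^{m+1}$.*

*Proof.* See Appendix E.

For the other algorithms, we first show that two incumbents rarely need replacing.

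**Lemma 2.** *a) Consider a regular round of Algorithm 2, or a regular round of Algorithm 3 that contains a sweep. At its end, after any promotion, some incumbent is within $3H$ of $G^*$. If a CoV was promoted, it has this property.*

*b) With two incumbents, either algorithm makes at most $CH^2L$ expected promotions per slot in the long run.*

*Proof.* See Appendix F.

**Theorem 5 (Fused feedback).** *Algorithm 2 has $\bar R\le C\sigma^2L$ for $m=2$, and $\bar R\le C\sigma^3L^{7/2}$ for $3\le m<K$.*

*Proof.* See Appendix G.

Algorithm 3 explores slowly while its incumbents are close. The next estimate limits how often an outsider first approaches the lead at such a time.

**Lemma 3.** *Let $\rho\ge h$ and $1\le n\le\sigma^{-2}$. Consider the event that $G_1,G_2,G_3$ are within $\rho$ of one another at time $2n$, and that $G_3\le\max(G_1,G_2)+\rho$ throughout $[n,2n]$. From any initial gains, its probability is $\lesssim(\rho/(\sigma\sqrt n))^{11/4}$.*

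*Proof.* See Appendix H.

**Theorem 6 (Attributed feedback).** *Algorithm 3 uses two sources and has $\bar R\lesssim\sigma^3$.*

*Proof.* See Appendix I.

Since an algorithm may leave sources unused, Theorems 1–6 establish every entry of Table I.

## VI. Conclusion

For max-fusion of independent reflected Gaussian walks on a fixed candidate set, we have found the optimal regret exponent for every number of sources under three kinds of feedback. Improving on the exponent of MASS takes either three sources or two sources with an identified winner. Among these kinds of feedback, only individual gains allow an exponent above 3.

The exact logarithmic factors under fused and attributed feedback remain open. We have also not treated growing $K$ or changing candidate sets.

## Appendix A: Proof of Lemma 1

a) Measure time from $t$. An increment between integer times at distance $n$ exceeds $10\sigma\sqrt{nL}$ in absolute value with probability at most $2\sigma^{50}$. Within a unit interval, the deviation from the left endpoint exceeds $10\sigma\sqrt L$ with probability at most $4\sigma^{50}$. There are $O(\sigma^{-6})$ such events. If none occurs, the triangle inequality gives regularity.

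b) Let $z$ be the point of $[5\delta,1-\delta]$ nearest to $G^*(t)$. Give CoV $j$ the target $[z,z+\delta]$. Give every other CoV a nearest interval of length $\delta$ inside $[0,z-4\delta]$. Each target lies within $7\delta$ of the corresponding current gain.

By the Gaussian lower bound on the density, all gains are in their targets at time $t+n$ with probability at least $c$. With further probability at least $c$, none moves by more than $\delta$ during the next $2n$ slots. CoV $j$ then leads by at least $2\delta$ throughout. ∎

## Appendix B: Proof of Theorem 1

a) With probability at least $c\sigma^m$, at time $t-1$ the first $m+1$ gains lie in $[1/2,3/4]$ within $\sigma$ of one another, and the others are below $1/4$. The set $S_t$ is $\mathcal F_{t-1}$-measurable and omits some $j\le m+1$. With conditional probability at least $c$, $G_j$ rises by at least $3\sigma$ while every other gain moves by at most $\sigma$. Then $r_t\ge\sigma$.

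b) With probability at least $c\sigma$, at time $t-1$ the first $m-1$ gains lie in $[0.8,0.9]$, gains $m$ and $m+1$ lie in $[0.4,0.6]$ within $\sigma$ of each other, and the rest are below $0.2$. The set $S_t$ omits some $j\le m+1$ and contains some $i\ge m$. On the increment event of part a), exchanging $i$ for $j$ improves the reward by at least $\gamma\sigma$. ∎

## Appendix C: Proof of Theorem 2

It suffices to treat attributed feedback. Let $n=\lceil\sigma^{-2}\rceil$. We show that every window of $2n$ slots has expected regret at least $c\sigma$. Number its slots $1,\dots,2n$.

With probability at least $c$, we have $G_j(0)\in[0.1,0.2]$ for all $j\ge2$, and $G_1$ stays in $[0.6,0.9]$ during $[0,n]$. Condition on $\mathcal F_0$ and on $G_1|_{[0,n]}$ in this event.

Define *nominal* sets $S_t^\circ$ by feeding the algorithm the value $G_1(t)$ and winner 1, up to the first slot $\theta$ with $1\notin S_\theta^\circ$. Allow $\theta=\infty$. Each $S_t^\circ$ depends only on $G_1$ up to time $t-1$. Let $\tau$ be the first slot in which CoV 1 is not the best. Then $S_t=S_t^\circ$ for $t\le\min(\theta,\tau)$.

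Let $E$ be the event that $G_2,\dots,G_K$ stay in $(0,1/2)$ during $[0,n]$. If $\theta\le n$, then $r_\theta\ge0.1$ on $E$, which has probability at least $c$. Hence assume $\theta>n$, and define

$$\ell=\sum_{t=n+1}^{2n}\mathbf 1\{t\le\min(\theta,\tau)\}\Big(G^*(t)-\max_{i\in S_t^\circ}G_i(t)\Big).$$

The heat kernel killed outside $(0,1/2)$ is positive and continuous, and $\sigma^2n\in[1,2]$. Thus the subprobability density of $(G_j(n))_{j\ge2}$ on $E$ is at least $c$ on $Q=[0.1,0.2]^{K-1}$. By the Markov property, the expected regret is at least $c\,\mathbb E'\ell$. Here $\mathbb P'$ starts these gains uniformly on $Q$ at time $n$, and $\tau$ refers to slots after $n$.

Put $D=G_1-\max_{j\ge2}G_j$, and consider the $t$-th term of $\ell$.

- On $\{\theta=t\le\tau\}$, CoV 1 is best at time $t-1$ and is omitted. By Lemma 1b with duration 1, this event contributes at least $c\sigma\,\mathbb P'(\theta=t\le\tau)$.
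- On $\{t<\theta,\ t\le\tau\}$, some $j\ge2$ determined by $G_1$ is omitted. Given $G_1$, the other CoVs are exchangeable under $\mathbb P'$, and the event is symmetric in them. It therefore contributes at least
$$\frac1{K-1}\sum_{j\ge2}\mathbb E'\Big[\big(G_j(t)-\max_{i\ne j}G_i(t)\big)^+;\ t<\theta,\ t\le\tau\Big].$$
By Lemma 1b, this is at least $c\sigma\,\mathbb P'(t<\theta,\ t\le\tau,\ D(t-1)\le2\sigma)$.

Let $B$ be the event that $t\le\tau$ and $D(t-1)\le2\sigma$ for some slot $t\in(n,2n]$. For such a slot, either $t<\theta$ or $n<\theta\le t\le\tau$. Summing the two contributions gives $\mathbb E'\ell\ge c\sigma\,\mathbb P'(B)$.

With probability at least $c$, the continuous process $D$ reaches $\sigma$ by time $2n-2$. With conditional probability at least $c$, no gain moves by more than $\sigma/4$ during the unit of time after the first such visit. At the next integer time, $D$ is then in $(0,2\sigma]$ and has never been negative. Hence $\mathbb P'(B)\ge c$. ∎

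## Appendix D: Proof of Theorem 3

Fix a small constant $\varepsilon>0$ and let $n=\lceil\varepsilon\sigma^{-2}\rceil$. Consider any window of $2n$ slots, numbered from 1. Condition on $\mathcal F_0$ in the event that $G_1(0),G_2(0)\in[0.6,0.6+\varepsilon]$ and all other gains lie in $[0.1,0.2]$. This event has constant probability. It suffices to show that the conditional expected regret $\Lambda$ of the window is at least a constant.

Let $\xi$ be the first time that $G_1$ or $G_2$ leaves $(0.5,0.7)$, or another gain reaches $0.3$. Then $p=\mathbb P(\xi\le2n)\le Ce^{-c/\varepsilon}$. Up to time $\xi$, the difference $D=G_1-G_2$ is a Brownian motion with variance $2\sigma^2$ per slot.

Call slot $t$ a *test* if $S_t\ne\{1,2\}$. Let $t_1<t_2<\cdots$ be the tests, with $t_0=0$ and with missing tests set to infinity. Let $q$ be the probability that $(n,2n]$ contains no test. Let $\eta$ be the minimum of $\xi$, $2n$, and the first test after $n$. Define the stopping times

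$$s_l=\min(t_l,\eta),\qquad \zeta_l=\inf\{s\ge s_{l-1}:D(s)=0\}.$$

**Telescoping.** Between $s_{l-1}$ and $\min(s_l,\zeta_l)$, the process $|D|$ is a bounded martingale. Optional stopping and summation over $l$ give

$$\mathbb E|D(\eta)|-|D(0)|=\sum_l\mathbb E\big[|D(s_l)|;\ \zeta_l<s_l\big].\tag{2}$$

On each path, at most one nonzero term has $s_l\ne t_l$. Such a term requires that $\xi\le2n$ or that $(n,2n]$ has no test. These terms contribute at most $p+q$.

**Exchanging paths.** The remaining terms concern the events $B_l=\{\zeta_l<t_l\le\eta\}$. When $\zeta_l<s_l$, exchange the paths of $G_1$ and $G_2$ after $\zeta_l$. This preserves their law by the strong Markov property. Every slot strictly between $t_{l-1}$ and $t_l$ schedules $\{1,2\}$, so the feedback before $t_l$ is unchanged. The exchange thus preserves $t_l$, $S_{t_l}$, $\xi$ and $B_l$, and it reverses the sign of $D(t_l)$.

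Since $m=2$, a test omits some $j\in\{1,2\}$. On $B_l$, its regret is at least $(G_j(t_l)-G_{3-j}(t_l))^+$. Therefore

$$\mathbb E[r_{t_l};B_l]\ge\tfrac12\,\mathbb E\big[|D(t_l)|;B_l\big],$$

and the right side of (2) is at most $2\Lambda+p+q$.

A Gaussian variable of variance at least $2\varepsilon$ has modulus at least $\sqrt\varepsilon$ with probability above $0.4$. Since $\eta\ge\min(n,\xi)$ and the stopped process $|D|$ is a submartingale, $\mathbb E|D(\eta)|\ge\sqrt\varepsilon(0.4-p)$. For small $\varepsilon$ we obtain

$$2\Lambda+(q-p)\ge\sqrt\varepsilon(0.4-p)-\varepsilon-2p\ge\sqrt\varepsilon/4.\tag{3}$$

**The cost of not testing.** With probability at least $q-p$, there is no test in $(n,2n]$ and $\max(G_1(2n),G_2(2n))\le0.7$. This event is determined by $\mathcal F_n$ and the paths of $G_1,G_2$. Given these, $G_3(2n)\ge0.8$ with probability at least some $c_\varepsilon>0$. Hence $\Lambda\ge0.1\,c_\varepsilon(q-p)$. Together with (3), this bounds $\Lambda$ below by a constant. ∎

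## Appendix E: Proof of Theorem 4

Periods are at most $P_{\max}=\max(K,\sigma^{-3/2})$, and every CoV is observed in the first $K$ slots. Fix $t>K+P_{\max}$. If, at the start of a slot, CoV $j$ was last observed $n$ slots earlier, then $n\le P_j$. Consequently

$$n>K\quad\Longrightarrow\quad b(n)\le\Delta_j.\tag{4}$$

Let $\omega(n)$ be the largest oscillation of any $W_j$ on $[t-n,t]$. Let $N\ge K$ be the least integer such that $\omega(n)\le b(n)/4$ for all integers $n\ge N$. We have $\mathbb P(\omega(n)>b(n)/4)\le Ce^{-cn^{1/3}}$, so every moment of $N$ is bounded independently of $\sigma$. Moreover, $N$ is independent of the gains at time $t$.

**Size of the regret.** Take a slot $s=t-x$ with $0\le x\le P_{\max}$, and put $X=\max(x,N)$. Let $i$ be the best CoV at $s$, last observed before $s$ in slot $s-n$. Its deficit at the start of slot $s$ is at most $2\omega(x+n)$. If $n>X$, then (4) gives $b(n)\le2\omega(2n)\le2^{-1/3}b(n)$, which is impossible. Thus $n\le X$, and this deficit is at most $b(X)$.

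The previous winner is always scheduled. Starting from slot $s-n$, jump to the slot after the current winner's last win in $[s-n,s]$, stopping at $s$ if it wins there. A jump lowers $Y$ by at most $\omega(2X)$. At most $K$ jumps reach $s$, because no winner recurs. Hence $Y_s\ge Y_{s-n}-K\omega(2X)$. Since $Y_{s-n}\ge G_i(s-n)$, we get

$$r_{t-x}\le(K+1)\omega(2X)\le C\,b(\max(x,N)).\tag{5}$$

Now let CoV $j$ have deficit $\Delta_j$ at the start of slot $t$, recorded in slot $t-x$. By (4) and (5),

$$G^*(t)-G_j(t)\le\Delta_j+r_{t-x}+2\omega(x)\le C(\Delta_j+b(N)).\tag{6}$$

**Probability of regret.** Let $j_t\in\{1,\dots,K\}$ be congruent to $t$ modulo $K$. Let $Q_t$ be the largest number $K2^k$ dividing $t-j_t$. A due CoV has period at most $Q_t$, so its deficit is below $b(2Q_t)$.

Suppose $r_t>0$. The best CoV is then omitted, although its deficit is at most $b(N)$. Every scheduled CoV except possibly the due one must also have deficit at most $b(N)$. By (6), the best CoV has $m-1$ others within $Cb(N)$ of it, and one more within $C(b(N)+b(Q_t))$. Given $N$, the gains are independent and uniform. Using (5) with $x=0$,

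$$\mathbb E\,r_t\le C\,\mathbb E\big[b(N)^m(b(N)+b(Q_t))\big]\le C\sigma^{m+1}Q_t^{2/3}.$$

The time averages of $Q_t^{2/3}$ are at most $C\sum_{k\ge0}2^{-k}2^{2k/3}<\infty$. ∎

## Appendix F: Proof of Lemma 2

a) Let $t$ be the end of the round. In Algorithm 2, the largest $Y^j$ is at least $G^*(t)-H$. Without a promotion, some incumbent has gain at least $Y^0-H\ge G^*(t)-3H$ at time $t$. If $j$ is promoted, then $Y^j>Y^0+H$, so $Y^j$ is the gain of $j$ itself. Thus $G_j(t)\ge G^*(t)-2H$.

In Algorithm 3, every CoV is scheduled in the last duel or in the sweep. The winner is carried forward, so $Y$ falls by at most $h$ per slot. Hence $Y_t\ge G^*(t)-H-Kh\ge G^*(t)-3H$. The final winner is an incumbent after the round.

b) Let $t_1<t_2<\cdots$ be the promotion times. Any three consecutive promotions involve distinct CoVs. At most $2\sigma^2T+2$ indices $l$ have $t_l\le T$ and $t_{l+2}-t_l\ge\sigma^{-2}$.

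Otherwise $t_{l+2}-t_l\in[n,2n)$ for a power of two $n\le\sigma^{-2}$. Let $g$ be the last multiple of $n$ not exceeding $t_l$. Each pair $(n,g)$ serves at most two indices. If $[g-\kappa,g+3n]$ is regular, part a) puts three gains within $CH\sqrt n$ of one another at time $g$. So $(n,g)$ is used with probability at most $CH^2n+\sigma^{40}$. Summing over $g$ and the $O(L)$ values of $n$ proves the claim. ∎

## Appendix G: Proof of Theorem 5

Let $e(t)$ be the largest outsider gain minus the largest incumbent gain. Call a round *exposed* if $e\ge-3H$ at its start.

Suppose a round and its predecessor are regular. By Lemma 2a, $e\le3H$ at its start, so its regret is at most $5H$ per slot. Its regret is zero unless it is exposed. All other rounds contribute $O(\sigma^{40})$ to $\bar R$.

For $m=2$, the event $|e|\le3H$ has probability at most $CH$ at the start of any round. Hence $\bar R\le CH^2\le C\sigma^2L$.

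For $m\ge3$, put $n=\lceil H^2/\sigma^2\rceil\le CL$. In an exposed round $u$, apply Lemma 1b to the best outsider. Let $E_u$ be the resulting event that it leads by at least $3H$ from $n$ to $3n$ slots later. This interval contains a complete round. On regular paths, $E_u$ therefore forces some promotion within $3n$ slots. Each promotion accounts for at most $3n$ such rounds. By (1) and Lemma 2b, exposed rounds occur at rate at most $CnH^2L$. Thus $\bar R\le CnH^3L\le C\sigma^3L^{7/2}$. ∎

## Appendix H: Proof of Lemma 3

Put $v=\sigma\sqrt n$ and assume $\rho\le v$, since the claim is otherwise trivial. Let $V$ be the event that $G_3\le\max(G_1,G_2)+\rho$ on $[0,n]$. Consider a starting point $z$ whose coordinates are within $\rho$ of one another, and put $x=\min(v,z_1,1-z_1)$. We claim that

$$\mathbb P_z(V)\lesssim(\rho/x)^{3/4}.\tag{7}$$

This is trivial if $x\le L^3\rho$. Otherwise let $t_x=(x/(\sigma L))^2\le n$. Except with probability $Ce^{-cL^2}$, the gains agree with unreflected Brownian motions up to time $t_x$. The projection of these motions onto the plane $z_1+z_2+z_3=0$ is a planar Brownian motion.

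The set forbidden by $V$ projects to a sector of angle $2\pi/3$, whose apex is within $3\rho$ of the starting point. Except with probability $Ce^{-cL^2}$, the planar motion reaches distance $x/L^2$ from the apex by time $t_x$.

The map $\zeta\mapsto\zeta^{3/4}$, centered at the apex, takes the complement of the sector to a half-plane. A Brownian motion started within $r$ of a boundary point of a half-plane reaches distance $R$ from that point before exiting with probability at most $Cr/R$. Conformal invariance [13] gives $\mathbb P_z(V)\le C(\rho L^2/x)^{3/4}+Ce^{-cL^2}$, which proves (7).

Let $J$ be the part of $[0,1]$ within $h\sqrt{2n}$ of $G_1(0)$. By Lemma 1a, we may require $G_1(2n)\in J$ at a cost of $\sigma^{40}$. Let $B$ be the set of $z\in[0,1]^3$ with $z_1\in J$ and coordinates within $\rho$ of one another. The joint density at time $n$ is at most $Cv^{-3}$, and Lebesgue measure is reversible for the gains. Reversing time on $[n,2n]$ bounds the remaining probability by

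$$Cv^{-3}\int_B\mathbb P_z(V)\,dz\ \lesssim\ v^{-3}\rho^{11/4}\int_J\min(v,z_1,1-z_1)^{-3/4}\,dz_1 .$$

The last integral is at most $|J|v^{-3/4}+8v^{1/4}\lesssim v^{1/4}$. Since $\rho/v\ge\sigma$, the term $\sigma^{40}$ is absorbed. ∎

## Appendix I: Proof of Theorem 6

Define $e$ and exposed rounds as in Appendix G. Let $d$ be the absolute difference of the two incumbent gains. Write $e_u,d_u$ for their values at the start of round $u$.

### 1) Reduction to one epoch

A regular exposed round has regret at most $\kappa(e_u^++CH)$.

In a regular unexposed round, no outsider wins a slot or becomes the best CoV. Regret arises only if there is a sweep during which the released incumbent overtakes the retained one. This requires $d_u\le2H$ and costs at most $2KH$. If condition (ii) holds in such a round, two gains are at least $1-4H$ at its start. That has probability at most $CH^2$, so these losses add at most $CH^3$ to $\bar R$. We exclude them from now on. Losses in unexposed rounds under condition (iii) total at most $2KH$ per epoch.

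Call an epoch *clean* if $e\le3H$ at its start. Every epoch ends with a sweep. By Lemma 2a, an epoch other than the first is clean unless the preceding round is irregular. Epochs last at most $\sigma^{-2}$ slots, so unclean ones add $O(\sigma^{38})$ to $\bar R$. By Lemma 2b, epochs begin at rate $\lesssim\sigma^2$.

It therefore suffices to prove that a clean epoch has conditional expected regret $\lesssim\sigma$. Label its incumbents 1 and 2, and measure time in rounds from its start. We prove this bound for the rounds $u\in[A,2A)$, for each of the $O(L)$ powers of two $A\le U$.

Except with probability $\sigma^{40}$, the first $4U$ rounds form a regular interval. On that event, $e$ and $d$ move by at most $2H\sqrt x$ in $x\ge1$ rounds. This already gives the bound if $A\le L^{100}$, so assume $A>L^{100}$.

### 2) Waiting times for sweeps

We have $y_u^2\le L$. If condition (ii) fails, the winner of the first duel has room to rise by $(y_u+L^{-1/2})\sigma\sqrt k$. By the Gaussian lower bound on its transition density, a sweep has conditional probability at least

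$$cL^{-1/2}e^{-y_u^2/2}=cL^{-1/2}(a_u/u)^{1/4}.$$

For a power of two $a\le A$, put $q(a)=\lceil L^2(A/a)^{1/4}\rceil$. Consider $q(a)$ consecutive rounds numbered at most $4A$. The conditional probability that all belong to the epoch, have age at least $a$, and contain no sweep is at most

$$\exp(-cL^{3/2}).\tag{8}$$

We also need a waiting bound that does not involve the age. Choose a power of two $a_*\in[A^{1/5},2A^{1/5})$ and put $n_*=\lceil2L^2A^{1/5}\rceil$, so that $n_*\ge\max(a_*,q(a_*))$. Apply Lemma 1b to the better incumbent within the pair. With conditional probability at least $c$, their order is constant during the last $2n_*$ of the next $3n_*$ rounds. If the epoch continues, the last $n_*$ of these rounds then have age at least $a_*$. By (8), the $3n_*$ rounds contain a sweep with probability at least $c/2$.

Repeat this argument $\lceil L^2\rceil$ times and put $N_*=3n_*\lceil L^2\rceil$. A union bound gives an event $\mathcal G$, of probability at least $1-3\sigma^{40}$, on which the first $4U$ rounds form a regular interval and the following hold among rounds of the epoch numbered at most $4A$:

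- **(G1)** For each power of two $a\le A$, any $q(a)$ consecutive rounds of age at least $a$ contain a sweep.
- **(G2)** Any $N_*$ consecutive rounds contain a sweep.

The expected regret outside $\mathcal G$ is $O(\sigma^{38})$.

### 3) Exposed rounds

Choose a power of two $a_0\in[L^5A^{1/5},2L^5A^{1/5})$. The *class* of round $u$ is the least power of two $a\in[a_0,A/4]$ with $d_u\le20H\sqrt a$, or $A/4$ if there is none. Put $n_{a_0}=N_*$, and $n_a=q(a)$ for $a>a_0$. Then

$$L^2\le n_a\le a/3,\qquad n_a\lesssim(A/a)^{1/4}.\tag{9}$$

Suppose $\mathcal G$ holds and round $u$ has class $a$. We claim that any $n_a$ consecutive rounds of the epoch within $[u-a,u+a]$ contain a sweep. For $a=a_0$, this is (G2). For $a>a_0$, we have $d_u>14H\sqrt a$, so the incumbents keep their order within $3a$ rounds of the start of $u$. The rounds in question therefore have age at least $a$, and (G1) applies.

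*Cost of one round.* A sweep without promotion occurred in the $n_a$ rounds before $u$. Lemma 2a gives $e_u\le3H+2H\sqrt{n_a}$. The regret of round $u$ is thus $\lesssim\sigma\sqrt{n_a}$.

*Number of rounds.* If $u$ is exposed, let $E_u$ be the event that its best outsider is the strictly best CoV from $n_a$ to $3n_a$ rounds after the start of $u$. Lemma 1b applies, since $H\le\sigma\sqrt{\kappa n_a}\lesssim\sigma^{4/5}$. So $E_u$ has conditional probability at least $c$.

On $\mathcal G\cap E_u$, the epoch ends by round $u+3n_a$, since otherwise a sweep would promote this outsider. By (1), the expected number of exposed rounds of class $a$ is at most $Cn_a\pi_a+C\sigma^{38}$. Here $\pi_a$ is the probability that $\mathcal G$ holds and such a round occurs.

*Probability of occurrence.* We show that

$$\pi_a\lesssim(a/A)^{3/8}.\tag{10}$$

This is trivial for $a=A/4$. Otherwise suppose such a round $u$ occurs, and let $j$ be its best outsider. The clean start, (G2) and Lemma 2a give

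$$e\le3H+2H\sqrt{N_*+1}\le H\sqrt{a_0}$$

at all times up to the start of $u$. Let $g$ be the last multiple of $a$ not after that start, and put $\rho=30H\sqrt a$. At time $g$, the gains $G_1,G_2,G_j$ are within $\rho$ of one another. Also $G_j\le\max(G_1,G_2)+\rho$ throughout $[0,g]$.

Since $A/2\le g\le2A$, Lemma 3 with $n=g\kappa/2$ bounds the probability for each pair $(g,j)$ by $\lesssim(a/A)^{11/8}$. There are $O(A/a)$ pairs, which proves (10).

By (9) and (10), the expected regret of class $a$ is

$$\lesssim\sigma\,n_a^{3/2}(a/A)^{3/8}\lesssim\sigma .$$

There are $O(L)$ classes, so exposed rounds contribute $\lesssim\sigma$.

### 4) Unexposed rounds under condition (i)

For the following calculation, measure time in slots. Let the duels occupy $t_0,\dots,t_0+k$. Let $w$ win the last duel, and let $w'$ be the other incumbent. Both gains are at most $Y_{\rm first}$ at time $t_0$, so condition (i) implies

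$$|W_w(t_0+k)-W_w(t_0)|\ge y_u\sigma\sqrt k .$$

If $w'$ overtakes $w$ in slot $t_0+k+i$, where $1\le i\le K-2$, then also

$$|W_{w'}(t_0+k+i)-W_{w'}(t_0)|+|W_w(t_0+k+i)-W_w(t_0+k)|\ge y_u\sigma\sqrt k .$$

For fixed $w$ and $i$, these two events are independent of each other and of the past. Their probabilities are at most $2e^{-y_u^2/2}$ and $4e^{-y_u^2k/(2(k+2i))}$. Since $y_u^2\le k$, a surge followed by overtaking has conditional probability at most

$$Ce^{-y_u^2}=C(a_u/u)^{1/2}.\tag{11}$$

Fix a power of two $a\le A$. Call a round $u\in[A,2A)$ of the epoch *critical* if $a_u\in[a,2a)$ and $d_u\le2H$. Split $[A,2A)$ into $A/a$ blocks of $a$ rounds.

On regular paths, a block with a critical round has $d\le4H\sqrt a$ at its start. At least $A-1$ rounds have elapsed by then. By the upper bound on the transition density, a given block contains a critical round with probability $\lesssim(a/A)^{1/2}$.

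In a critical round, apply Lemma 1b within the pair to the loser of the preceding duel, with a duration of $\lceil L^2\rceil$ rounds. With conditional probability at least $c$, a lead change or the end of the epoch follows within $\lceil L^2\rceil+1$ rounds. No later round in that block is critical, because its age would be below $a$. By (1), the expected number of critical rounds is

$$\lesssim(A/a)(a/A)^{1/2}=(A/a)^{1/2}.$$

Multiplying by (11) and by the cost $2KH$ gives expected regret $\lesssim\sigma$. Summing over the $O(L)$ values of $a$ completes the bound for a clean epoch, and hence the proof. ∎
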